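# Zero Unique Information in Poisson and Multinomial Systems: Large-Sample Thresholds from Rényi Divergences at Complex Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial information decomposition of two observations $Y,Z$ of a message $M$ has a closed form whenever one unique information (UI) term vanishes. We determine when this happens in large samples, for scalar and vector messages, in three settings. For vector Poisson channels in which the gains of $Y$ have full rank and the rates of $Z$ satisfy a strict positivity condition, the gain threshold for zero UI is the larger of two explicit ratios. It can be exponentially smaller, in the message dimension, than the gain that thinning needs. The other two settings have a compact message set and positive tuning curves from a regular function space, such as polynomials of bounded degree, which the curves of $Y$ span. For Poisson populations with constant total rates, the threshold is a supremum of ratios of Rényi-type divergences, outside a countable set of dark-current shifts. For multinomial systems, the same divergences characterize zero UI up to arbitrarily small changes in noise. The divergences must be evaluated at *complex* values of the message: real values alone can underestimate the threshold by an arbitrarily large factor.

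## I. Introduction

Bivariate partial information decomposition (PID) splits the information that $Y$ and $Z$ carry about $M$ into two unique terms, a redundant term and a synergistic term [1]. The measure of Bertschinger et al. [2] has a decision-theoretic meaning, but it is defined by an optimization over joint distributions. The optimization disappears when one UI term is zero, that is, when one observation is a garbling of the other in Blackwell's sense [3].

Gaussian systems are well understood. One UI term always vanishes for scalar $M$ [4], there is an exact criterion for vector $M$ [5], and a closed form has recently appeared [6]. Goswami, Merkley and Grover [7] gave sufficient conditions for Poisson and multinomial systems with scalar $M$, using constructions based on thinning. Related results cover stable and convolution-closed families [8]. Two questions are raised in [7]: what happens for a vector message, and what characterizes the systems with zero UI?

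We answer these questions in large samples for three classes of systems. Let $Y$ and $Z$ be Poisson counts with means $\kappa Tf_i(M)$ and $Tg_j(M)$. The *threshold* $\kappa_0$ is the infimum of the gains $\kappa$ at which $Z$ has exactly zero UI for all large $T$.

1. *Homogeneous Poisson systems* (Theorem 1). Suppose that the message set is compact, the rates are positive with constant totals, and the $f_i$ span a regular space containing the $g_j$. Then $\kappa_0$ is a supremum of divergence ratios at complex messages, except possibly at countably many shifts of the dark currents.
2. *Vector Poisson channels* (Theorem 2). For affine rates satisfying a rank condition and a positivity condition, $\kappa_0$ has an explicit formula with no exceptional set. It can stay below $27/8$ while thinning needs a gain exponential in the dimension.
3. *Multinomial systems* (Theorem 3). When the class probabilities satisfy the assumptions of item 1, the divergence inequalities are necessary for zero UI. They are sufficient in large samples after arbitrarily small changes in noise.

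The closest earlier results concern finitely many messages. Mu, Pomatto, Strack and Tamuz [9] characterized large-sample Blackwell dominance, generically, by Rényi divergences for two messages. Farooq, Fritz, Haapasalo and Tomamichel [10] treated any finite number of messages, and Haapasalo [11] extended their result to general output spaces. With a continuum of messages, a garbling is an identity between analytic functions. It therefore persists at complex messages, where it imposes further constraints. Complex modulus conditions play a similar part in the study of polynomials whose powers have positive coefficients [12], [13].

Like [10], our proof uses Fritz's Vergleichsstellensatz [14], which reduces dominance to inequalities for abstract monotones. The main new step identifies those monotones. Each leads to a multiplicative concave or quasi-convex function on positive polynomials. In the quasi-convex case, a zero of this function produces a complex message. If there is no zero, Naimark's theorem on spaces with an indefinite metric [15] produces a real message at which a maximum principle holds.

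Populations whose tuning curves have constant sum are a standard model of neural coding [16]. Vector Poisson channels are used in photon-limited imaging [17].

## II. Background

### A. Definitions and Notations

**Channels.** Let $\mathcal M\subset\mathbb R^d$ be the support of $M$. A channel with countable output is a list $P=(P_y)$ of continuous nonnegative functions on $\mathcal M$ with total $\sum_yP_y=1$. For lists with any total, we write $P\succeq Q$ if $Q_z=\sum_yP_yK_{yz}$ for a stochastic matrix $K$. We write $P\succ Q$ if $K$ can be chosen with all entries positive.

The list of pairwise products is $PQ$, so $P^n$ describes $n$ independent uses. Concatenation is $P\oplus Q$. For a finite list with average entry $\bar P$, put
$$P^{(\eta)}_y=(1-\eta)P_y+\eta\bar P .$$
This adds noise if $\eta>0$ and removes noise if $\eta<0$.

We write $\mathrm{Poi}(f)$ for independent Poisson counts with means $f_i(m)$. Suppose $g_j=\sum_if_iK_{ij}+c_j$ with $K$ substochastic and $c_j\ge0$. Routing each count independently and adding dark counts gives $\mathrm{Poi}(Tf)\succeq\mathrm{Poi}(Tg)$. We call this *thinning*.

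**Complex messages.** A *tuning space* $\mathcal F$ is a finite-dimensional space of continuous real functions on $\mathcal M$ containing $1$. A *complex message* $w$ is a linear map $a\mapsto a(w)$ from $\mathcal F$ to $\mathbb C$ that satisfies every polynomial identity holding among members of $\mathcal F$ on $\mathcal M$. In particular, $1(w)=1$. These maps form the Zariski closure $\mathcal M_{\mathbb C}$ of $\mathcal M$ in the complex dual of $\mathcal F$. Its real points form $\mathcal M_{\mathbb R}$. We call $\mathcal F$ *regular* if:

- **(R1)** $\mathcal M_{\mathbb C}$ is nonsingular at every real point;
- **(R2)** every entire function on the dual that vanishes on $\mathcal M$ vanishes on $\mathcal M_{\mathbb C}$.

Polynomials of degree at most $D\ge1$ form a regular space if $\mathcal M$ has nonempty interior, and then $\mathcal M_{\mathbb C}=\mathbb C^d$. Trigonometric polynomials of degree at most $D$ on an arc are regular, with $\mathcal M_{\mathbb C}=\mathbb C/2\pi\mathbb Z$. Every tuning space on a finite set is regular.

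**Rényi kernels.** Let $\gamma$ be a finitely supported probability measure on $W\subset\mathcal M_{\mathbb R}$. The *kernels on $W$* are the following functions of an $a$ that is positive on $W$:
$$G_\gamma(a)=\exp\int\log a\,d\gamma,\qquad |a(w)|^\alpha\,G_\gamma(a)^{1-\alpha}\quad(w\in\mathcal M_{\mathbb C},\ \alpha\ge1).\tag{1}$$
They are multiplicative and positively homogeneous. By Hölder's inequality, the first kind is superadditive and the second is subadditive. Hence, for lists with constant total, the divergence
$$D_\psi(f)=\Big|\sum_i\psi(f_i)-\sum_if_i\Big|$$
cannot increase under garbling.

Let $U_f=\{x\in\mathcal M_{\mathbb R}:f_i(x)>0\text{ for all }i\}$. With the convention $0/0=0$, define
$$\kappa^*(f,g)=\sup_{\psi\text{ a kernel on }U_f}\frac{D_\psi(g)}{D_\psi(f)}.\tag{2}$$
Put $\kappa^*=\infty$ if some $g_j$ is not positive on $U_f$.

### B. PID Background

Following [2], let $UI(M;Z\backslash Y)=\inf_QI_Q(M;Z|Y)$. The infimum is over joint laws with the given marginals on $(M,Y)$ and $(M,Z)$. If this term is zero and $I(M;Y,Z)<\infty$, the other terms are
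$$UI(M;Y\backslash Z)=I(M;Y)-I(M;Z),\qquad RI=I(M;Z),\qquad SI=I(M;Z|Y).$$
The next fact appears in [2] for finite alphabets.

**Lemma 1.** *If $Y$ and $Z$ have channels $P$ and $Q$, then $UI(M;Z\backslash Y)=0$ if and only if $P\succeq Q$.*

*Proof.* See Appendix A. ∎

## III. Unique Information in the Poisson System

### A. Definition of the Poisson System

Let $f=(f_1,\dots,f_{d_1})$ and $g=(g_1,\dots,g_{d_2})$. The channels of $Y$ and $Z$ are $\mathrm{Poi}(\kappa Tf)$ and $\mathrm{Poi}(Tg)$, and
$$\kappa_0(f,g)=\inf\{\kappa>0:\ UI(M;Z\backslash Y)=0\text{ for all large }T\}.$$

The system is *homogeneous* if:

- $\mathcal M$ is compact and all rates are positive on it;
- $\sum_if_i$ and $\sum_jg_j$ are constant;
- the $f_i$ span a regular tuning space containing the $g_j$.

The system is *affine* if:

- $\mathcal M$ has nonempty interior in $\mathbb R^d$;
- the rates are nonzero affine functions, nonnegative on $\mathcal M$;
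- $1,f_1,\dots,f_{d_1}$ span all affine functions.

In the affine case the totals are arbitrary, and $U_f\subset\mathbb R^d$ is an open polyhedron, possibly unbounded.

### B. UI in the Poisson System

The lower bounds on $\kappa_0$ come from analytic continuation. The upper bounds use three lemmas. Lemma 2 is the main one: it turns divergence inequalities into an exact garbling of many samples.

**Lemma 2.** *Let $\mathcal F$ satisfy (R1). Let $E,E',F$ be finite channels with entries in $\mathcal F$, such that $E$ spans $\mathcal F$ and $E\succ E'$. Put*
$$X=\{x\in\mathcal M_{\mathbb R}:E_i(x)\ge0\text{ for all }i\}.$$
*Suppose that $E'$ and $F$ are positive on an open neighborhood $W$ of $X$ in $\mathcal M_{\mathbb R}$, and that $D_\psi(F)\le D_\psi(E')$ for every kernel on $W$. Then, for each $\eta\in(0,1)$, we have $E^n\succ(F^{(\eta)})^n$ for all large $n$.*

*Proof.* See Appendix B. ∎

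For example, let $p,q$ be positive finite channels on a compact $\mathcal M$, with entries in a regular space that $p$ spans. Take $E=p^{(-\eta)}$, $E'=p$, $F=q$ and $W=U_p$. For every sufficiently small $\eta>0$, this gives
$$\kappa^*(p,q)\le1\ \Longrightarrow\ (p^{(-\eta)})^n\succ(q^{(\eta)})^n\quad\text{for all large }n.\tag{3}$$

A Poisson observation has few counts with positive probability. Lemma 3 handles this event exactly.

**Lemma 3.** *Let $f$ and $(g,h)$ be finite nonnegative lists with the same total, where $h$ is a single entry. Suppose that the span of $f$ contains $1$ and the entries of $g$. If $f^n\succ(g,h)^n$ for all large $n$, then $\mathrm{Poi}(Tf)\succeq\mathrm{Poi}(Tg)$ for all large $T$.*

*Proof.* See Appendix A. ∎

For affine systems, Lemma 4 reduces the kernels of the second kind to real $w$ and $\alpha=1$.

**Lemma 4.** *Let $P,Q$ be finite lists of linear forms on $\mathbb R^{d+1}$ with the same total, positive on an open convex cone $\Omega$. Suppose $\sum_j|Q_j(w)|\le\sum_i|P_i(w)|$ for all real $w$. Then $\sum_j\psi(Q_j)\le\sum_i\psi(P_i)$ for every $\psi$ of the second kind in (1), with $w\in\mathbb C^{d+1}$ and $\gamma$ on $\Omega$.*

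*Proof.* See Appendix A. ∎

**Theorem 1.** *Consider a homogeneous Poisson system.*

*(a) If $\kappa<\kappa^*(f,g)$, then $UI(M;Z\backslash Y)>0$ for every $T>0$.*

*(b) If $0<\eta<\min_{i,m}f_i(m)$, then $\kappa_0(f-\eta,g+\eta)\le\kappa^*(f,g)$.*

*Consequently, for all but countably many of the shifts $s$ that keep the rates positive,*
$$\kappa_0(f+s,g-s)=\kappa^*(f+s,g-s).$$

*Proof.* (a) Suppose $P=\mathrm{Poi}(\kappa Tf)\succeq Q=\mathrm{Poi}(Tg)$. Both sides of $Q_z=\sum_yP_yK_{yz}$ are entire functions on the dual of $\mathcal F$. By (R2), the identity holds on $\mathcal M_{\mathbb C}$. In particular every $Q_z$, and hence every $g_j$, is positive on $U_f$.

Since the totals are constant,
$$\sum_y\psi(P_y)=\exp\Big(\kappa T\Big(\sum_i\psi(f_i)-\sum_if_i\Big)\Big),$$
and likewise for $Q$. Subadditivity or superadditivity of $\psi$ now gives $D_\psi(g)\le\kappa D_\psi(f)$. Thus $\kappa\ge\kappa^*$, and Lemma 1 proves (a).

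(b) Take a finite $\kappa>\kappa^*$ and a constant $\Lambda>\max(\kappa\sum f_i,\sum g_j)$. The channels
$$p=\tfrac1\Lambda\big(\kappa f,\ \Lambda-\kappa\textstyle\sum f_i\big),\qquad q=\tfrac1\Lambda\big(g,\ \Lambda-\textstyle\sum g_j\big)$$
satisfy $\kappa^*(p,q)\le1$. By (3), Lemma 3 applies to $\Lambda p^{(-\theta)}$ and $\Lambda q^{(\theta)}$ for small $\theta>0$.

For small $\theta$, the first list arises from $(1+\theta)\kappa(f-\eta)$ by adding dark counts. Adding dark counts to the first $d_2$ entries of the second list gives $(1-\theta)(g+\eta)$. Hence
$$\kappa_0(f-\eta,g+\eta)\le\kappa\,\frac{1+\theta}{1-\theta},$$
which proves (b).

Viewed as functions of the shift, the two thresholds satisfy $\kappa^*(s)\le\kappa_0(s)\le\kappa^*(s')$ for $s<s'$. So $\kappa^*$ is monotone, and equality holds wherever it is right-continuous. ∎

**Corollary 1.** *On the circle, let $f=(1\pm\frac12\cos m,\ 1\pm\frac12\sin m)$ and $g=(1\pm\nu\cos m,\ 1\pm\nu\sin m)$, with $0<\nu<\frac12$. Then $\kappa_0=\kappa^*=2\nu$. If only real $w$ are allowed in (2), the supremum is at most $216\nu^2$.*

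*Proof.* Since $g=2\nu f+(1-2\nu)$, thinning gives $\kappa_0\le2\nu$. The kernels with $\alpha=1$ and $w=it$, $t\to\infty$, give $\kappa^*\ge2\nu$.

Let $w$ be real and let $h$ be $\cos$ or $\sin$. By (8) in Appendix A, $\psi(1+th)$ is an average of functions $A^\alpha B^{1-\alpha}$, where $A=1+tz$, $B=1+ty$ and $|y|,|z|\le1$. The second derivative of such a function is
$$\alpha(\alpha-1)(z-y)^2(A/B)^\alpha A^{-2}B^{-1}.$$
For $|t|\le\frac12$, the ratio $A/B$ is monotone in $t$, and $A^{-2}B^{-1}\in[8/27,8]$. So $\phi(t)=\psi(1+th)+\psi(1-th)-2$ satisfies $\phi''(t)\le54\,\phi''(t')$ for $0\le t\le t'\le\frac12$. Integrating twice gives $\phi(\nu)\le54(2\nu)^2\phi(\frac12)$.

For kernels of the first kind, we use the Cartwright–Field inequality [18]. If $0<a_0\le a\le a_1$ on the support of $\gamma$, then
$$\frac{\mathrm{Var}_\gamma(a)}{2a_1}\le J_\gamma(a)\le\frac{\mathrm{Var}_\gamma(a)}{2a_0},\qquad J_\gamma(a):=\int a\,d\gamma-G_\gamma(a).\tag{4}$$
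This bounds their ratio by $3(2\nu)^2$. ∎

We turn to vector Poisson channels. Write $t^-=\max(-t,0)$.

**Theorem 2.** *Consider an affine Poisson system in which, for some $c>0$,*
$$g_j(m)\ge c\,(1+|m|)\quad\text{for all }j\text{ and all }m\in U_f.\tag{5}$$
*Then*
$$\kappa_0(f,g)=\max\left\{\sup_{w\in\mathbb R^d}\frac{\sum_jg_j(w)^-}{\sum_if_i(w)^-},\ \ \sup_{\gamma\text{ on }U_f}\frac{\sum_jJ_\gamma(g_j)}{\sum_iJ_\gamma(f_i)}\right\}.\tag{6}$$
*For $\kappa$ below this value, $UI(M;Z\backslash Y)>0$ for every $T>0$.*

*Proof.* A garbling identity for $P=\mathrm{Poi}(\kappa Tf)$ and $Q=\mathrm{Poi}(Tg)$ extends analytically to $\mathbb R^d$. We have
$$\sum_y|P_y(w)|=e^{2\kappa T\sum_if_i(w)^-},\qquad\sum_yG_\gamma(P_y)=e^{-\kappa T\sum_iJ_\gamma(f_i)}.$$
Garbling cannot increase the first sum or decrease the second. This proves the lower bound.

For the upper bound, by scaling $f$ it suffices to prove $\kappa_0\le1$ when both suprema are at most $1$. Regard affine functions as linear forms in $x=(x_0,x')\in\mathbb R^{d+1}$, with $1$ replaced by $x_0$. Put
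$$\mathcal K=\{x:x_0\ge0,\ f_i(x)\ge0\text{ for all }i\},\qquad s=x_0+\sum_if_i,\qquad h=\sum_if_i-\sum_jg_j.$$
The form $s$ is positive on $\mathcal K\setminus\{0\}$, and by (5) so is every $g_j$. By Farkas' lemma, any form positive on $\mathcal K\setminus\{0\}$ is a combination of $x_0$ and the $f_i$ with positive coefficients.

*Equalizing the totals.* For $\Lambda>0$, let $P=(f,\Lambda x_0-h)$ and $Q=(g,\Lambda x_0)$. Let $\Omega$ be the cone on which $x_0$ and the entries of $P$ are positive. The two lists have the same total.

The first supremum gives $\sum|Q_j(w)|\le\sum|P_i(w)|$ when $w_0=1$. Homogeneity and continuity extend this to all real $w$. The second supremum, together with $J_\gamma(\Lambda-h)\ge0$, gives $\sum G_\gamma(P_i)\le\sum G_\gamma(Q_j)$ for $\gamma$ on $\Omega\cap\{x_0=1\}$, and hence on $\Omega$. By Lemma 4, $P$ dominates $Q$ for all kernels on $\Omega$.

*Removing the extra entry.* Fix $\varepsilon>0$. If $x\in\mathcal K$ and $x_0=0$, the first supremum at $w=-\rho x'$, $\rho\to\infty$, gives $h(x)\ge0$. Therefore $r=h+\varepsilon s+Cx_0$ is positive on $\mathcal K\setminus\{0\}$ for large $C$.

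Choose $b=(1,b')$ with $b'\in U_f$, and define $Lx=x+r(x)b/\Lambda$. The entries of $E'=P\circ L$ are
$$f_i+\frac{f_i(b)}\Lambda r\qquad\text{and}\qquad(\Lambda+C)x_0+\varepsilon s-\frac{h(b)}\Lambda r.$$
For large $\Lambda$, each is a combination of $x_0$ and the $f_i$ with positive coefficients. Summing coefficients gives
$$E:=(\kappa_1f_1,\dots,\kappa_{d_1}f_{d_1},\Lambda'x_0)\succ E',\qquad\kappa_i=1+\varepsilon+O(1/\Lambda),$$
for some $\Lambda'>0$. Also, $L$ maps $\mathcal K\setminus\{0\}$ into $\Omega$.

Let $\sigma$ be the common total of $E$, $E'$ and $F=Q\circ L$. Apply Lemma 2 on the polytope $\mathcal K\cap\{\sigma=1\}$, with $W=L^{-1}\Omega\cap\{\sigma=1\}$. The resulting identities are homogeneous, so they also hold on $\{x_0=1\}$. Lemma 3 gives
$$\mathrm{Poi}((1+2\varepsilon)Tf)\succeq\mathrm{Poi}(T\tilde g)\quad\text{for all large }T,$$
where $\tilde g$ consists of the first $d_2$ entries of $F^{(\eta)}$. Taking $\Lambda$ large and then $\eta$ small makes $\tilde g$ arbitrarily close to $g$.

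*Correcting the rates.* By (5), there is a constant $C'$ such that every list near $g$ is a thinning of $C'f$. Given $\delta\in(0,1)$, choose $\tilde g$ so that $g=(1-\delta)\tilde g+\delta g'$ with $g'$ such a list. Superposing two independent simulations gives $\kappa_0\le1+2\varepsilon+C'\delta$. Let $\varepsilon,\delta\to0$. ∎

The next example amplifies the classical gap between the convex order and its one-dimensional projections [19]. It shows that an efficient garbling may have to process the counts jointly.

**Corollary 2.** *For each $n$ there are linear forms $f_u,g_v$ on $\mathbb R^{2n+1}$ with nonnegative coefficients such that, for $M$ with full support on the positive orthant and every $\delta>0$,*
$$\kappa_0(f,g+\delta)\le27/8,$$
*whereas thinning $\kappa f$ to $g+\delta$ requires $\kappa\ge e^{n/32}/3$. Moreover, $\kappa_0(f,g)\ge e^{n/32}/3$, so (5) cannot be dropped from Theorem 2.*

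*Proof.* Let $t_1,t_2,t_3\in\mathbb R^2$ be the vertices of a triangle with centroid $0$. Let $u$ and $v$ each consist of $n$ independent blocks. A block of $u$ equals $0$ with probability $\frac12$ and each $t_i$ with probability $\frac16$. A block of $v$ is uniform on the points $-3t_i/8$. Put
$$f_u(m)=\Pr(u)(m_0+u\cdot m'),\qquad g_v(m)=\Pr(v)(m_0+v\cdot m').$$
Both $\frac43v$ and $-\frac12u$ lie in the convex hull of the support of $u$. So on $U_f$ we have $m_0+v\cdot m'\ge m_0/4$ and $m_0+u\cdot m'\le3m_0$. In a basis chosen inside $U_f$, all coefficients are nonnegative. The rates $g_v+\delta$ satisfy (5).

Hlawka's inequality states that $|a+b|+|b+c|+|c+a|\le|a|+|b|+|c|+|a+b+c|$. Apply it to the numbers $\tau+t_i\cdot w$ and use Jensen's inequality. This gives $\mathbb E|\tau+v_l\cdot w|\le\mathbb E|\tau+u_l\cdot w|$ for one block. Replacing the blocks one at a time shows that the first supremum in (6) is at most $1$.

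Since $\mathrm{Cov}(v)=\frac9{32}\mathrm{Cov}(u)$, inequality (4) bounds the second ratio by $12\cdot\frac9{32}=\frac{27}8$ for $\gamma$ on $\{m_0=1\}$. The identity
$$\sum_uJ_\gamma(f_u)=J_\gamma(m_0)+G_\gamma(m_0)\sum_uJ_\gamma(f_u/m_0),$$
and its analogue for $g$, extend the bound to all $\gamma$. Adding $\delta$ to $g$ increases neither supremum.

Let $\|\cdot\|$ be the gauge of the triangle. Apply the sublinear function $(a_0,a')\mapsto(\sum_l\|a'_l\|-\frac58na_0)^+$ to the coefficient vectors in a thinning identity. Hoeffding's inequality gives
$$n/8\le\kappa\,\mathbb E\big(\mathrm{Bin}(n,\tfrac12)-\tfrac58n\big)^+\le\kappa\cdot\tfrac38n\,e^{-n/32}.$$

Finally, let $\delta=0$. A garbling identity at $m=0$ forces the empty input to give the empty output. Its first-order terms at $m=0$, for outputs with one count, then form a thinning identity. ∎

## IV. Unique Information in the Multinomial System

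In [7] the message is the number of trials. Here it controls the class probabilities:
$$Y\sim\mathrm{Multinomial}(n,p(M)),\qquad Z\sim\mathrm{Multinomial}(n,q(M)).$$
These channels are equivalent to $p^n$ and $q^n$.

**Theorem 3.** *Let $\mathcal M$ be compact and let $p,q$ be positive on it. Suppose that the $p_i$ span a regular tuning space containing the $q_j$.*

*(a) If $\kappa^*(p,q)>1$, then $UI(M;Z\backslash Y)>0$ for every $n\ge1$.*

*(b) We have $\kappa^*(p,q)\le1$ if and only if, for every sufficiently small $\eta>0$, the system $(p^{(-\eta)},q^{(\eta)})$ has $UI(M;Z\backslash Y)=0$ for all large $n$.*

*Proof.* A garbling $p^n\succeq q^n$ is a polynomial identity, so it holds on $\mathcal M_{\mathbb C}$. Its first output coordinate shows that $q$ is positive on $U_p$. The sum of $\psi$ over $p^n$ equals $(\sum_i\psi(p_i))^n$, and likewise for $q$. This proves (a).

The forward direction of (b) is (3). For the converse, apply (a) to the perturbed systems. A fixed kernel on $U_p$ is admissible for all small $\eta$. Taking $\alpha=2$, $w\in\mathcal M$ and $\gamma=\delta_x$ keeps $q^{(\eta)}_j(x)$ away from zero for each $x\in U_p$. So $q$ is positive on $U_p$, and every inequality passes to the limit $\eta\to0$. ∎

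## V. Discussion and Limitations

In the three classes studied here, zero UI in large samples is governed by the kernels (1). The criterion does not depend on the weights of the prior, and it involves messages that may never occur. Above the threshold and for large $T$, the closed forms of Section II-B hold exactly.

The proof is not constructive and gives no bound on the required $T$ or $n$. Theorems 1 and 3 leave boundary cases open, and Theorem 2 does not decide $\kappa=\kappa_0$. Boundary cases are delicate even for three messages [20].

We do not cover nonlinear Poisson systems with varying total rates, which include the correlated systems of [7]. Singular tuning spaces and the size of a nonzero UI are also not addressed.

## Appendix A

### A. Proof of Lemma 1

A garbling gives a Markov chain $M\to Y\to Z$ with the required marginals, so the UI is zero.

Conversely, take joint laws whose conditional informations tend to zero, and let $K^{(n)}$ be their conditional laws of $Z$ given $Y$. By Pinsker's inequality, $\sum_yP_yK^{(n)}_{yz}\to Q_z$ in $L^1$ of the prior. Pass to an entrywise limit $K$. Dominated convergence gives $Q_z=\sum_yP_yK_{yz}$ almost everywhere, and continuity gives it on $\mathcal M$. Summing over $z$ shows that every row with $P_y\not\equiv0$ sums to one. ∎

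### B. Proof of Lemma 3

Let $\sigma$ be the common total. Putting the counts in uniformly random order turns $\mathrm{Poi}(Tf)$ into $\bigoplus_ne^{-T\sigma}(T^n/n!)f^n$. For $|z|\le n$, let
$$Q_{n,z}=\frac{n!\,g^zh^{n-|z|}}{z!\,(n-|z|)!},$$
and put $Q_{n,z}=0$ otherwise. Then $\mathrm{Poi}(Tg)_z=e^{-T\sigma}\sum_n(T^n/n!)Q_{n,z}$.

By hypothesis, there is an $N$ with $f^n\succ(Q_{n,z})_{|z|\le n}$ for $n\ge N$. Use these garblings for $n>N$, and send every word of length $n<N$ to $z=0$. It remains to garble $f^N$ into
$$Q_{N,z}+\sum_{n<N}\frac{N!}{n!}\,T^{n-N}\big(Q_{n,z}-\sigma^n1_{z=0}\big),\qquad|z|\le N.\tag{7}$$
Each bracket sums to zero over $z$ and lies in the span of $f^N$. It is therefore obtained from $f^N$ by a fixed real matrix with zero row sums. So (7) is realized by an $O(1/T)$ perturbation of a positive stochastic matrix, with unchanged row sums. This matrix is positive for large $T$. ∎

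### C. Proof of Lemma 4

Fix $x\in\Omega$ and a real $w$. The measure $\sum_iP_i(x)\delta_{P_i(w)/P_i(x)}$ and its analogue for $Q$ have equal mass and mean. The hypothesis at $w-tx$ orders their integrals of $|\cdot-t|$ for every $t$, and hence their integrals of every convex function. Taking $|\cdot|^\alpha$ proves the claim for real $w$ and $\gamma=\delta_x$.

The case of complex $w$ follows because $|z|^\alpha$ is a constant multiple of $\int_0^{2\pi}|\mathrm{Re}(e^{i\theta}z)|^\alpha d\theta$.

Finally, let $\gamma=\sum_l\gamma_l\delta_{x_l}$ and $\beta=\alpha-1>0$. If $(B_l)$ has the Dirichlet law with parameters $(\beta\gamma_l)$, the Dirichlet average formula [21] gives
$$G_\gamma(a)^{-\beta}=\mathbb E\Big(\sum_lB_l\,a(x_l)\Big)^{-\beta}.\tag{8}$$
For linear $a$, this writes $\psi$ as an average of kernels with $\gamma$ a point mass in $\Omega$. ∎

## Appendix B: Proof of Lemma 2

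### A. Preparations

Since $E\succ E'$, we have $E^{(\theta)}\succeq E'$ for small $\theta>0$. After shrinking $W$, we may therefore assume $E'=E^{(\theta)}$. Put
$$\tilde F=(1-\eta/2)F\oplus(\eta/2)E'.$$
This list spans $\mathcal F$, satisfies the same divergence inequalities as $F$, and has $\tilde F\succeq F^{(\eta/2)}$.

The set $X$ is compact and contains the image of $\mathcal M$. Let $R_k$ be the span of the products of $k$ members of $\mathcal F$, and let $R=\bigoplus_{k\ge0}R_k$. We regard homogeneous elements as functions on $X$ that carry a degree. The function $1$ in degree one is denoted $\sigma$.

Let $C_k\subset R_k$ be the open cone of elements positive on $X$, and let $C$ be the disjoint union of the $C_k$. A finite list $P$ in $C_k$ is *full* if it spans $R_k$ and has total $\|P\|\sigma^k$ for a number $\|P\|>0$. Both $E'$ and $\tilde F$ are full.

The first lemma is a standard consequence of Pólya's theorem [22]: a form positive on the simplex has positive coefficients after multiplication by a large power of the sum of the variables.

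**Lemma 5.** *Every finite channel $Q$ with entries in $C_k$ satisfies $E^n\succ Q$ for some $n$.*

*Proof.* The map $E$ identifies $X$ with the zero set in the simplex of a polynomial $\rho$ with $0\le\rho\le1$ there. Write the $J$ entries of $Q$ as polynomials in $E$ whose sum is identically $1$. For large $N$, the polynomials
$$(1-\rho)^NQ_j+\big(1-(1-\rho)^N\big)/J$$
are positive on the simplex, sum to $1$, and agree with $Q_j$ on $X$. By Pólya's theorem, they are forms of a common degree $n$ with positive coefficients. Dividing by the multinomial coefficients gives the matrix. ∎

**Lemma 6.** *Let $A,P,Q$ be finite channels. Suppose that the entries of $Q$ lie in the span of $P$, and that $A^n\succ Q$ for some $n$. Then, for $\theta\in(0,1)$ and all large $N$,*
$$PA^N\succ Q\,(A^{(\theta)})^N.$$

*Proof.* Write $Q_z=\sum_yP_yS_{yz}$, where $S$ is real with unit row sums. Select each of the $N$ coordinates independently with probability $\theta$, and replace the selected ones by uniform symbols. If at least $n$ are selected, generate $Q$ from the first $n$ discarded symbols, using a matrix with entries at least $c>0$. Otherwise apply $S$ to the output of $P$. This defines a real matrix with unit row sums that maps $PA^N$ exactly to $Q(A^{(\theta)})^N$.

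Let $J$ be the length of $A$. Given the input and output words of $A$, the selection events are independent, each with probability at least $\theta/J$. So fewer than $n$ occur with probability at most some $\epsilon_N\to0$, uniformly in the words. Every matrix entry is therefore at least a positive multiple of $c(1-\epsilon_N)-\epsilon_N\max|S_{yz}|$, which is positive for large $N$. ∎

### B. Multiplicative Quasi-Convex Functions

**Lemma 7.** *Let $\tau\in\{0,1\}$. Let $\psi:C\to[0,\infty)$ be multiplicative, not identically zero on $C_1$, and satisfy $\psi(ta)=t^\tau\psi(a)$ for $t>0$. Suppose that on each $C_k$ it is continuous and quasi-convex, and that $\log\psi$ is locally Lipschitz where $\psi>0$.*

*Then, on any finite set of elements of $C_1$ that are positive on $W$, $\psi$ is a limit of functions*
$$c\,|a(w)|^{\beta+\tau}G_\gamma(a)^{-\beta},\tag{9}$$
*with $c>0$, $\beta\ge0$, $w\in\mathcal M_{\mathbb C}$ and $\gamma$ finitely supported on $W$.*

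*Proof.* Let $\mathcal B$ be the ring of functions $a/b$ on $X$, where $a\in R_k$, $b\in C_k$ and $\psi(b)>0$. By Stone–Weierstrass, it is uniformly dense in the continuous functions. Let $\mathcal B_+$ consist of its positive elements, and extend $\psi$ to them by $\psi(a/b)=\psi(a)/\psi(b)$. The hypotheses hold on every finite-dimensional subspace of $\mathcal B$, by using a common denominator. Elements of $\mathcal B_+$ with $\psi>0$ are invertible in $\mathcal B$.

**Step 1: the derivative.** For $h\in\mathcal B$, let $\phi(t)=\log\psi(1+th)$. Multiplicativity and the Lipschitz bound give
$$\phi(t+t')-\phi(t)-\phi(t')=O(|tt'|).$$
The function $\phi$ is differentiable at points $t$ arbitrarily close to $0$. Dividing by $t'$ at such points shows that $\ell(h)=\phi'(0)$ exists. The identity $(1+th)(1+th')=1+t(h+h')+t^2hh'$ shows that $\ell$ is linear. Also $\ell(1)=\tau$.

Where $\psi(a)>0$, the derivative of $\log\psi$ at $a$ in direction $h$ is $\ell(h/a)$. This is locally bounded on finite-dimensional subspaces. The identity $1/a'-1/a=(a-a')/(aa')$ then shows that it is continuous there, and that
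$$\frac d{dt}\,\ell\Big(\frac h{a+th'}\Big)=-\ell\Big(\frac{hh'}{(a+th')^2}\Big).\tag{10}$$
Thus $\phi''(0)=-\ell(h^2)$. A quasi-convex function has no strict local maximum, so
$$\ell(h)=0\ \Longrightarrow\ \ell(h^2)\le0.\tag{11}$$

**Step 2: the case where $\psi(z)=0$ for some $z\in\mathcal B_+$.** For $a\in\mathcal B_+$ and $t>0$, quasi-convexity and homogeneity give $\psi(1+tza)\le1$. Hence $\ell(za)\le0$. By the Riesz representation theorem, there is a finite positive measure $\mu$ on $X$ with $\ell(zh)=-\int zh\,d\mu$ for all $h\in\mathcal B$.

Put $\psi_1(a)=\psi(a)\exp\int\log a\,d\mu$. Along a segment of $\mathcal B_+$ parallel to $z\mathcal B$, this function is continuous and has derivative zero wherever it is positive. So it is constant on such segments.

Every coset $h+z\mathcal B$ contains elements uniformly close to $1$. Define $\mathsf n(h)$ as the value of $\psi_1$ at any positive element of this coset. Then $\mathsf n$ is multiplicative, and $\mathsf n(t)=t^\alpha$ for $t>0$, where $\alpha=\tau+\mu(X)$. Since $\mathsf n(t)=\psi_1(z+t)\to0$ as $t\to0$, we have $\alpha>0$.

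Applying quasi-convexity to representatives that tend uniformly to $1$ gives
$$\mathsf n\big((h+h')/2\big)\le\max\big(\mathsf n(h),\mathsf n(h')\big).$$
A multiplicative function with $|h+h'|\le2\max(|h|,|h'|)$ satisfies the triangle inequality [23]. Thus $\mathsf n^{1/\alpha}$ is a multiplicative seminorm extending the absolute value of $\mathbb R$. By the Gelfand–Mazur theorem, it equals $|\chi|$ for an $\mathbb R$-algebra homomorphism $\chi:\mathcal B\to\mathbb C$.

Choose $s\in C_1$ with $\psi(s)>0$. The maps $a\mapsto\chi(a/s^k)$ on the $R_k$ define a homomorphism $R\to\mathbb C$. This is a point $w$ in the Zariski closure of the cone over $\mathcal M_{\mathbb C}$, and hence a limit of multiples of complex messages. On $C_1$, the function $\psi$ has the form (9) with this $w$ and with $\beta\gamma=\mu$. Approximating $w$ and $\gamma$ completes this case.

From now on $\psi>0$, so every element of $\mathcal B_+$ is invertible.

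**Step 3: a distinguished point.** We claim that some $x\in X$ satisfies
$$\ell(ah^2)\le0\quad\text{whenever }a\in\mathcal B_+,\ h\in\mathcal B,\ h(x)=0.\tag{12}$$

First take $a=1$. By (11), the Hermitian form $\langle h,h'\rangle=\ell(h\bar h')$ on $\mathcal B\otimes\mathbb C$ has at most one positive square. If it has none, any $x$ works.

Otherwise choose $e$ with $\langle e,e\rangle=1$. The expression $2|\langle h,e\rangle|^2-\langle h,h\rangle$ is the square of a Hilbert seminorm that bounds the form. The Hausdorff completion is a Pontryagin space with one positive square. For real $h$, multiplication by $(h+i)/(h-i)$ is a bijection preserving the form. It and its inverse are therefore bounded for the seminorm, and they extend to the completion.

Naimark's theorem [15] states that commuting unitary operators on such a space have a common eigenvector $\zeta\ne0$ with $\langle\zeta,\zeta\rangle\ge0$. Multiplication by $1/(h+i)$ thus scales the nonzero functional $\langle\cdot,\zeta\rangle$ by a nonzero constant. It follows that the kernel of this functional in $\mathcal B\otimes\mathbb C$ is an ideal of codimension one.

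This ideal has a common zero $x\in X$, since otherwise it would contain a positive, invertible element. So it is the ideal of $x$. The form is nonpositive on it, because the orthogonal complement of a positive vector is negative definite and cannot contain $\zeta$. This proves (12) for $a=1$.

For general $a$, consider $t\mapsto\ell\big(h^2/(t+1/a)\big)$ on $[0,\infty)$. It is nondecreasing by (10) and the case $a=1$. By Step 1 it tends to $0$ as $t\to\infty$. Its value at $0$ is therefore nonpositive, which is (12).

**Step 4: a maximum principle.** By (R1), $\mathcal M_{\mathbb R}$ is a manifold near $x$. Let $h\in\mathcal B$ be positive on $X\setminus\{x\}$, with zero value, zero differential and positive definite Hessian at $x$. We show that $\ell(h)\le0$.

The entries of $\xi=E-E(x)$ generate the ideal of $x$. By (R1), $h$ lies in the square of that ideal. Thus $h=\xi^TA\xi$ for a symmetric matrix $A$ over $\mathcal B$.

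In the coordinates $E$, write real generators of the ideal of $\mathcal M_{\mathbb C}$ as $b_j\cdot\xi$, with polynomial vectors $b_j$. Put
$$A'=|\xi|^2\,\mathrm{Id}-\xi\xi^T+\sum_jb_jb_j^T.$$
Then $A'$ is positive semidefinite and $\xi^TA'\xi=0$ on $X$. Its kernel at $x$ is the tangent space. Its kernel at $y\ne x$ lies in $\mathbb R\,\xi(y)$. The matrix $A$ is positive definite on these kernels, so by compactness $A+LA'$ is positive definite on $X$ for large $L$.

The values of $A+LA'$ lie in the interior of a cone generated by finitely many constant matrices $v_lv_l^T$. Hence $A+LA'=\sum_la_lv_lv_l^T$ with continuous positive $a_l$. Approximate the $a_l$ by polynomials, and remove the small error using a linear right inverse of $(a_l)\mapsto\sum a_lv_lv_l^T$. This yields $a_l\in\mathcal B_+$. Now $h=\sum_la_l(v_l\cdot\xi)^2$, and (12) gives $\ell(h)\le0$.

**Step 5: separation.** Let $a_1,\dots,a_J\in C_1$ be positive on $W$. Suppose that $H=\sum_lt_l\log a_l$ attains its maximum over $W$ at $x$. Riemann sums for
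$$\log a=\int_0^1\frac{a-1}{1+t(a-1)}\,dt$$
give $h_n\in\mathcal B$ with $h_n\to H$ in $C^2$ on compact subsets of $W$. By Step 1, $\ell(h_n)\to\sum_lt_l\log\psi(a_l/\sigma)$.

Fix $\varepsilon>0$. For large $n$, the function $h_n(x)-h_n+\varepsilon|\xi|^2$ meets the hypotheses of Step 4 after adding a linear form in $\xi$ that tends to zero. Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$\sum_lt_l\big(\log\psi(a_l/\sigma)-\tau\log a_l(x)\big)\ge0.$$
By the bipolar theorem, the vector of brackets lies in the closed convex cone generated by the vectors $(\log a_l(x)-\log a_l(y))_l$ with $y\in W$. This is (9) with $w=x$. ∎

We record the consequences for $\tilde F$ and $E'$. A subadditive, positively homogeneous function is convex and locally Lipschitz. So the case $\tau=1$ and the divergence hypothesis give
$$\sum_j\psi(\tilde F_j)\le\sum_i\psi(E'_i)\tag{13}$$
for every nonnegative, multiplicative, positively homogeneous, subadditive $\psi$ on $C$.

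Taking $\alpha$-th roots in the hypothesis and letting $\alpha\to\infty$ orders the maxima of $|a(w)|/G_\gamma(a)$ over the two lists. Hence, for $\psi$ as in Lemma 7 with $\tau=0$,
$$\max_j\psi(\tilde F_j)\le\max_i\psi(E'_i).\tag{14}$$

### C. The Semifield

We use the following case of [14, Theorem 8.6]. Here $\mathbb{TR}_+=([0,\infty),\max,\cdot)$, and "op" reverses the order.

**Theorem (Fritz).** *Let $\mathcal S$ be a commutative preordered $\mathbb R_+$-semialgebra with the following two properties.*

- *There is $u\ge1$ such that, for all nonzero $y\le z$, we have $z\le yu^N$ for some $N$.*
- *There is a surjective homomorphism $\|\cdot\|:\mathcal S\to\mathbb R_+$ with trivial kernel, such that two elements have equal norm exactly when a zigzag of comparisons joins them.*

*Let $\|s\|=1$. Suppose that $\varphi(s)\le1$, in the order of the target, for every monotone homomorphism $\varphi$ with trivial kernel into $\mathbb R_+$, $\mathbb R_+^{\rm op}$, $\mathbb{TR}_+$ or $\mathbb{TR}_+^{\rm op}$. Suppose also that $\partial s\le0$ for every monotone $\mathbb R_+$-linear $\partial:\mathcal S\to\mathbb R$ with $\partial(yz)=\|y\|\partial z+\|z\|\partial y$.*

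*Then, for each $\varepsilon>0$, we have $s^n\le u^{\lfloor\varepsilon n\rfloor}$ for all large $n$.*

Call a list *admissible* of degree $k$ if it is a nonempty sum $\bigoplus_jP_jE^j$, with $P_j$ full of degree $k-j$. Admissible lists span $R_k$. They are closed under products and under sums of equal degree.

Let $\mathcal S$ consist of $0$ and the fractions $P/Q$ of admissible lists of equal degree, with the usual arithmetic of fractions. Put $P/Q\ge P'/Q'$ if $PQ'H\succeq P'QH$ for some admissible $H$. Identify fractions that dominate each other. Lists of degree zero supply the scalars, and $\|P/Q\|=\|P\|/\|Q\|$.

Let $H$ be admissible of degree $k$ with $\|H\|=1$. For all large $N$,
$$E^{k+N}\succeq HE'^N,\qquad HE^N\succeq E'^{\,k+N}.\tag{15}$$
The first relation follows by applying Lemmas 5 and 6 to each normalized $P_j$ and mixing. The second follows directly from Lemma 6.

With $u=E/E'$, these relations say that $u^{-N}\le H/E'^k\le u^{k+N}$. Every element of norm one therefore lies between two powers of $u$, and $\mathcal S$ has both required properties.

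### D. The Monotones

We check the inequalities of Fritz's theorem for $s=\tilde F/E'$. For a full list $P$ of degree $k$, write $\Phi(P)=\varphi(P/E'^k)$ and $\partial P=\partial(P/E'^k)$.

Let $\mathbb A$ be the graded real algebra spanned by symbols $[a]$, $a\in C$, with $[ta]=t[a]$ and $[a][b]=[ab]$. Identify a list with the sum of its symbols. Let $I$ be the kernel of the surjection $\pi:\mathbb A\to R$ given by $[a]\mapsto a$.

The ideal $I$ is spanned by the *gaps* $[a]+[b]-[a+b]$. If $P\succeq Q$ are lists in $C_k$, then $P-Q$ is a sum of gaps. By adding a common list, every homogeneous element of $I$ can be written as a difference of full lists of equal norm.

**Real homomorphisms.** The rule $\Phi(P-Q)=\Phi(P)-\Phi(Q)$ defines a linear multiplicative functional on $I$, of one sign on the gaps. If it vanishes in degree one, then $\varphi(s)=1$.

Otherwise, choose a gap $\iota_0$ of degree one with $\Phi(\iota_0)\ne0$, and put
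$$\psi(a)=\Phi([a]\iota_0)/\Phi(\iota_0)\ge0.$$
Then $\psi$ is multiplicative and positively homogeneous. Moreover, $\Phi(\sum t_l[a_l])=\sum t_l\psi(a_l)$ on $I$. For the target $\mathbb R_+$, the function $\psi$ is subadditive, and (13) is the required inequality.

For $\mathbb R_+^{\rm op}$, the function $\psi$ is superadditive, and hence increasing and positive. The map $\log(a/b)\mapsto\log(\psi(a)/\psi(b))$, for $a,b$ of equal degree, is additive and order preserving, and it fixes constants. Its domain is uniformly dense in the continuous functions on $X$. So it is integration against a probability measure $\gamma$, and $\psi=\psi(\sigma)G_\gamma$ on $C_1$. The kernels of the first kind give the required inequality.

**Derivations.** In the same way, $\partial$ defines a linear functional on $I$ that is nonnegative on gaps. The Leibniz rule gives $\partial(P\iota)=\|P\|\partial\iota$ for full $P$. Hence $\partial(I^2)=0$. Since $[\sigma]-E'\in I$, we also have $\partial([\sigma]\iota)=\partial\iota$.

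It follows that $\partial(m\iota)$, for $m\in\mathbb A$, depends only on the function $\pi(m)$ on $X$. By the Riesz theorem there are signed measures $\mu_\iota$, linear in $\iota$ and positive for gaps, with
$$\partial([a]\iota)=\int a\,d\mu_\iota,\qquad\mu_{[a]\iota}=a\,\mu_\iota.$$

These measures have a common dominating measure. Fix a countable dense subset of each $C_k$, and enumerate as $\iota_1,\iota_2,\dots$ the elements $\sum_l[b_l]-[\sum_lb_l]$ formed from these subsets. Any $a,b\in C_k$ lie in the cone of finitely many such $b_l$. Then $\iota_j-\varepsilon([a]+[b]-[a+b])$ is a sum of gaps for some $j$ and some $\varepsilon>0$. So a finite measure $\nu=\sum_jc_j\mu_{\iota_j}$, with all $c_j>0$, satisfies $|\mu_\iota|\le C_\iota\nu$ for every $\iota$.

Let $\iota_*=E'-\tilde F$, and suppose $\partial\iota_*<0$. Repeated partitioning gives $\delta>0$ and nested Borel sets $B_n$, with closures shrinking to a point $x$, such that $\mu_{\iota_*}(B_n)<-\delta\nu(B_n)$. Along a free ultrafilter, define
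$$\partial_x\iota=\lim_n\mu_\iota(B_n)/\nu(B_n).$$
This functional is nonnegative on gaps, satisfies $\partial_x([a]\iota)=a(x)\partial_x\iota$, and has $\partial_x\iota_*<0$.

Let $\mathfrak n\subset\mathbb A$ be the kernel of evaluation at $x$. By (R1), $R$ is smooth at $x$. The conormal sequence of a smooth quotient is split exact [24, Theorem 25.2], so $I\cap\mathfrak n^2=\mathfrak nI$. Since $\partial_x$ vanishes on $\mathfrak nI$, it extends to a point derivation of $\mathbb A$ at $x$.

Put $\lambda(a)=\partial_x[a]/a(x)$. Then $\lambda(ab)=\lambda(a)+\lambda(b)$, and $a(x)\lambda(a)$ is sublinear. By convexity of the exponential, $\psi_t(a)=a(x)e^{t\lambda(a)}$ is subadditive for $t\ge0$, so it satisfies (13). Equality holds at $t=0$. Differentiating there gives $\partial_x\iota_*\ge0$, a contradiction.

**Tropical homomorphisms.** Here $\Phi(P\oplus Q)=\max(\Phi(P),\Phi(Q))$, and positive scalars map to $1$.

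Consider first $\mathbb{TR}_+^{\rm op}$. For small $\varepsilon>0$ there is a full list $P$ with $P^{(\varepsilon)}=\tilde F$. Then $(1-\varepsilon)P\oplus\varepsilon E'\succeq\tilde F$, so $\Phi(\tilde F)\ge\max(\Phi(P),1)\ge1$, as required.

Now consider $\mathbb{TR}_+$, and suppose $\Phi(\tilde F)>1$. If the entries of a full list $Q$ lie in the cone of a full list $P$, then $P\succeq\varepsilon Q\oplus P'$ for some $\varepsilon>0$ and some full $P'$. So $\Phi(P)$ is an increasing function of the cone of $P$.

For $a\in C_k$, let $N(a)\ge1$ be its value on the cone generated by $a$ and $E'^k$. This is the cone of the full list $(\varepsilon a,\sigma^k-\varepsilon a)\oplus E'^k$ for small $\varepsilon$. We have
$$N(a+b)\le\max(N(a),N(b)),\qquad\Phi(\tilde F)=\max_jN(\tilde F_j),$$
and $N=1$ on the entries of $E'^k$. Multiplying cones gives
$$N(a)N(b)=\max_{e,e'}\{N(ab),N(ae),N(e'b)\},$$
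where $e,e'$ range over the entries of the appropriate powers of $E'$. Thus $N$ is submultiplicative, and $N(ab)=N(a)N(b)$ whenever both factors exceed $1$.

Choose an entry $q$ of $\tilde F$ with $\rho=N(q)>1$, and put
$$\psi(a)=\lim_nN(aq^n)/\rho^n.$$
This sequence is constant from any $n$ with $N(aq^n)>1$, and it tends to $0$ if there is no such $n$. Also $\psi(ab)\le\psi(a)N(b)$. Hence $\psi$ is multiplicative, scale invariant and quasi-convex. It satisfies $\psi(q)=\rho$, and $\psi\le1$ on the cone of $E'^l$, which is a neighborhood of $\sigma^l$. This contradicts (14), once we verify the continuity hypotheses of Lemma 7.

Fix $a\in C_k$. By quasi-convexity, $\psi\le K$ near $a$ for some $K$. Convex combinations of products of elements near $a$ with elements near $\sigma^l$ cover a neighborhood of $a\sigma^l$. So $\psi\le K$ near $a\sigma^l$, for every $l$.

The function $t\mapsto\psi(q^l-t\sigma^l)$ is nondecreasing for small $t\ge0$. Choose $t_0>0$ at which it has a finite derivative, and put $b=q^l-t_0\sigma^l$. Then $\psi(b)\ge\rho^l$.

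For distinct $a',a''$ near $a$, let $t=L|a''-a'|$ with $L$ large, and write
$$a''b=a'(b-t\sigma^l)+t\big(a'\sigma^l+(a''-a')b/t\big).$$
The last bracket is near $a\sigma^l$. Therefore, for some constant $L'$,
$$\psi(a'')\le\max\big\{(1+L'|a''-a'|)\,\psi(a'),\ K\rho^{-l}\big\}.$$
Since $l$ is arbitrary, $\psi$ is continuous at $a$. If $\psi(a)>0$, the same bound shows that $\log\psi$ is Lipschitz near $a$.

### E. Completion of the Proof

Fritz's theorem with $\varepsilon=\frac12$ gives an integer $r\ge1$ and an admissible list $H$ such that
$$(EE')^rH\succeq\tilde F^{2r}H.$$
We may take $H$ of norm one and of degree $k\ge1$. Iterating gives the same relation with $r$ replaced by any multiple $rt$.

Write a large $n$ as $k+2rt+j$ with $0\le j<2r$, and put $A=F^{(\eta/2)}$. By (15) with $N=rt$,
$$E^n\succeq H\,(EE')^{rt}E^j\succeq HE^jA^{2rt}.$$
The list $HE^j$ spans $R_{k+j}$. Also $F^{(\eta)}=A^{(\theta')}$ for some $\theta'\in(0,1)$, so $A^{k+j}\succ(F^{(\eta)})^{k+j}$. For large $t$, Lemma 6 therefore gives
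$$HE^jA^{2rt}\succ(F^{(\eta)})^{k+j}(F^{(\eta)})^{2rt}=(F^{(\eta)})^n.$$
There are finitely many values of $j$, so $E^n\succ(F^{(\eta)})^n$ for all large $n$. ∎
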